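\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Sm}{\mathcal{S}}

\title{Asymptotic normality of the presmoothed instrumental variable
estimator of the proportional hazards model: a martingale proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tedesco, Beyhum and Van Keilegom estimate a proportional hazards model with an
endogenous treatment by applying partial likelihood to proxy durations, which
are simulated from a nonparametric first step. We give a short proof of
asymptotic normality for this procedure. Given the data, the score of the proxies
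splits exactly into a martingale and a drift, and the drift is to first order a
$U$-statistic. The argument yields the asymptotic covariance matrix, and allows
second-order kernels and an arbitrary law for the artificial censoring. The
original statement needs a correction. We show by an example that it fails as
printed, because of smoothing bias at the boundary. We prove it under
conditions that make the bias negligible, both with boundary-adjusted kernels
and for the unmodified estimator with smaller bandwidths.
\end{abstract}

\section{Introduction}
The proportional hazards model of \citet{cox} is usually fitted by partial
likelihood, which requires exogenous regressors. \citet{tbv}, henceforth TBV,
handle a discrete endogenous treatment by means of a discrete instrument. They
embed the model in the quantile model of \citet{ch}, estimate the structural
quantile function $\varphi$ nonparametrically, simulate exogenous proxy
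durations from the estimate $\hat\varphi$, and fit the Cox model to the proxies.
Their main result, Theorem 5.3, states that the estimator is asymptotically
normal around the true coefficient at rate $\sqrt n$.\footnote{A journal version
appeared in 2025. We have not been able to check its full text, and all numbers
and comments below refer to the arXiv version.}

Their proof, the only one we know, verifies the conditions of \citet{clv}. It
places $\hat\varphi$ in a H\"older ball of order $2+\alpha$, bounds the
bracketing entropy of indicators built on that ball, linearizes both
$\hat\varphi$ and its derivative, and splits the score into fourteen terms.
Consistency is a separate theorem.

Our proof starts from the fact that, given the data, the proxies are independent
censored durations with known hazards. The score is therefore the sum of a
martingale and a drift; see \eqref{split}. The martingale is asymptotically
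normal given the data. The drift is linear in the error of the hazards, so its
coefficients can be replaced by their limits. One integration by parts then
turns it into an average of $\hat\varphi-\varphi$. We need no function class
containing $\hat\varphi$ and no preliminary consistency result. The derivative
of $\hat\varphi$ in the quantile level is bounded but never expanded, and no other
derivative of $\hat\varphi$ appears. The first step is analyzed from scratch,
and no lemma of TBV is used.

We do not prove Theorem 5.3 of TBV word for word, because in that form it is
false. At the ends of the support of the covariable, their weights with
bandwidth $h$ have a bias of order $h$. This can shift the estimator by a multiple
of $h^2$, while their conditions force $\sqrt n h^2\to\infty$. Theorem
\ref{thm:orig}(ii) establishes this for the kernel they propose. Theorem
\ref{thm:main} proves their conclusion when the kernels are adjusted at the
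boundary, and Theorem \ref{thm:orig}(i) proves it for the unmodified estimator
with smaller bandwidths. Section \ref{sec:compare} lists the differences between
our hypotheses and theirs.

The tools are classical. The martingale treatment of the Cox score and the use
of concavity are due to \citet{ag}; \citet{sk} apply this approach when the
hazard is misspecified. We study the estimator of \citet{beran} through the
Duhamel identity \citep{gj} and kernel-weighted martingales, in the spirit of
\citet{mu}. The linearization of the first-step equations is that of
\citet{bfv} and TBV. The projection argument is that of \citet{hoeffding} and
\citet{pss}, and boundary kernels go back to \citet{gm}.

Sections \ref{sec:model} and \ref{sec:est} recall the model and the estimator.
Section \ref{sec:theory} states the results, and the Appendix proves them.

\section{Model}\label{sec:model}
The treatment $Z$ is a vector of dummies with values $z_1,\dots,z_L$, and the
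instrument $W$ has values $w_1,\dots,w_L$. The scalar covariable $X$ is
supported on a compact interval, which we take to be $[0,1]$. Put $V=(Z,X)$ and
$r(v)=\exp(v^\top\beta_0)$. A duration $T$ is censored by $C$, and the data are
$n$ independent copies $O_i$ of $O=(Y,\delta,Z,X,W)$, where $Y=T\wedge C$ and
$\delta=\1(T\le C)$. We state the model in the quantile form that TBV derive from
rank invariance.

\begin{assumption}\label{a:model}
The baseline hazard $\lambda_0$ is continuous on $[0,\bar t)$, and its integral
$\Lambda_0$ is a bijection onto $[0,\infty)$. We have
\[
T=\varphi(V,U),\qquad \varphi(v,u)=\Lambda_0^{-1}\{-\log(1-u)/r(v)\},
\]
with $U$ uniform on $[0,1]$ and independent of $(X,W)$. Given $(Z,X,W)$, the
variables $T$ and $C$ are independent.
\end{assumption}

Let $F(t|z,x,w)$ and $G(t|z,x,w)$ be the conditional distribution functions of $T$
and $C$. Put $p_{z,x,w}=P(Z=z|X=x,W=w)$ and
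$F(t,z|x,w)=p_{z,x,w}F(t|z,x,w)$. Define
\[
\varphi^x(u)=\big(\varphi(z_l,x,u)\big)_{l=1}^L,\qquad
A^x(\theta)=\Big(\sum_{l=1}^LF(\theta_l,z_l|x,w_k)\Big)_{k=1}^L .
\]
The $k$th coordinate of $A^x(\varphi^x(u))$ is $P(U\le u|X=x,W=w_k)=u$. With
$1_L$ the vector of ones, $\varphi^x(u)$ therefore solves
\begin{equation}\label{system}
A^x(\theta)=u1_L .
\end{equation}
Fix $\bar U\in(0,1)$, and $\bar T,T^*$ with
$\max_v\varphi(v,\bar U)<\bar T<T^*<\bar t$.

\begin{assumption}\label{a:id}
For $x\in[0,1]$ and $u\in[0,\bar U]$, the point $\varphi^x(u)$ is the only
solution of \eqref{system} in $[0,\bar T]^L$, and the Jacobian $\Gamma^x(u)$ of
$A^x$ at this point is invertible. The covariance matrix of $V$ is nonsingular.
\end{assumption}

\section{Estimation}\label{sec:est}
\subsection{Smoothers}
Let $K,\tilde K$ be kernels of orders $\nu,\pi$, with bandwidths $h,\epsilon$. For
$x\in[h,1-h]$, $t\in[\epsilon,\bar T]$ and a function $g$ on $[0,T^*]$ with
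$g(0)=0$, put
\begin{equation}\label{smoothers}
K_h(x,x')=\frac1hK\Big(\frac{x-x'}h\Big),\qquad
\Sm g(t)=\int\tilde K(y)g(t-\epsilon y)\,dy .
\end{equation}
TBV use these formulas up to the boundary, with $g=0$ on the negative axis. We
extend them by polynomials instead. On $[0,h]$, we let $K_h(\cdot,x')$ be the
polynomial of degree less than $\nu$ that matches \eqref{smoothers} at
$h,\dots,\nu h$, and we proceed symmetrically on $[1-h,1]$. On $[0,\epsilon]$, we
let $\Sm g$ be the polynomial of degree less than $\pi$ that vanishes at $0$ and
matches \eqref{smoothers} at $\epsilon,\dots,(\pi-1)\epsilon$. This is our only
change to the estimator.

\subsection{The three steps}
\paragraph{Step 1.} For each $x$ and each cell $(z,w)$, let
$\omega_j=n^{-1}K_h(x,X_j)\1(Z_j=z,W_j=w)$ and
\[
\hat R_{z,w}(t)=\sum_j\omega_j\1(Y_j\ge t),\qquad
\hat N_{z,w}(t)=\sum_j\omega_j\delta_j\1(Y_j\le t).
\]
Beran's estimator and the estimator of $p_{z,x,w}$ are
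\[
\tilde F(t)=1-\prod_{s\le t}\Big\{1-\frac{d\hat N_{z,w}(s)}{\hat R_{z,w}(s)}\Big\},
\qquad
\hat p=\frac{\hat R_{z,w}(0)}{\sum_{z'}\hat R_{z',w}(0)} .
\]
Set $\hat F(t,z|x,w)=\hat p\,\Sm\tilde F(t)$, or $0$ if the cell is empty, and define
$\hat A^x$ by replacing $F$ with $\hat F$ in $A^x$. Let $\hat\varphi^x(u)$
minimize $\|\hat A^x(\theta)-u1_L\|$ over $[0,\bar T]^L$.

\paragraph{Step 2.} Draw $U_{g,i}$ from the uniform law on $[0,1]$ and $U^c_{g,i}$
from any fixed law on $(0,\bar U]$, independently of each other, across $i$, and
of the data. Put $\tilde U_i=U_{g,i}\wedge U^c_{g,i}$,
$\Delta_i=\1(U_{g,i}\le U^c_{g,i})$ and $\hat Y_i=\hat\varphi(V_i,\tilde U_i)$.

\paragraph{Step 3.} Let $\hat\beta$ minimize the norm of the Cox score
\[
S_n(\beta)=\frac1n\sum_{i=1}^n\Delta_i\Bigg\{V_i-
\frac{\sum_jV_j\exp(V_j^\top\beta)\1(\hat Y_j\ge\hat Y_i)}
{\sum_j\exp(V_j^\top\beta)\1(\hat Y_j\ge\hat Y_i)}\Bigg\}
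\]
over a compact set that has $\beta_0$ in its interior.

\section{Asymptotic theory}\label{sec:theory}
\subsection{Asymptotic distribution}
We write $f_{Z,X,W}$, $f_{Z,X}$ and $f_{X,W}$ for the joint densities of the indicated
variables. Cells $(z,w)$ of probability zero are allowed, as under one-sided
noncompliance.

\begin{assumption}\label{a:reg}
For some integers $\nu,\pi\ge2$:
\begin{itemize}
\item[(i)] In each cell of positive probability, $f_{Z,X,W}(z,\cdot,w)$ is positive
on $[0,1]$ and has $\nu$ bounded derivatives. The functions $F(t|z,x,w)$ and
$G(t|z,x,w)$ are less than one on $[0,T^*]\times[0,1]$, and have bounded partial
derivatives there up to total order $\max(\nu,\pi)$.
\item[(ii)] $K$ and $\tilde K$ are Lipschitz, vanish outside $[-1,1]$ and integrate
to one. Their moments of orders $1,\dots,\nu-1$ and $1,\dots,\pi-1$,
respectively, are zero.
\item[(iii)] $h\asymp n^{-\gamma}$ and $\epsilon\asymp n^{-\kappa}$, with
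$\nu\gamma>1/2$, $\pi\kappa>1/2$ and $2\gamma+\kappa<1$.
\end{itemize}
\end{assumption}

The limit has two components. The first comes from the simulation. With
$Y_g=\varphi(V,\tilde U)$, $k=0,1,2$ and $0/0=0$, define
\[
s_k(t)=E\big[V^{\otimes k}r(V)\1(Y_g\ge t)\big],\qquad e=\frac{s_1}{s_0},\qquad
\Sigma=\int(s_2-s_0ee^\top)\lambda_0\,dt .
\]
Thus $\Sigma$ is the Cox information of proxies drawn from the true $\varphi$.

The second comes from Step 1. Given $(z,x,w)$, let $F$ and $\lambda$ be the
conditional distribution function and hazard of $T$, and let
$H(s)=P(Y\ge s|z,x,w)$. The local influence functions of $\hat F$ and
$\hat\varphi^x$ are
\begin{align*}
\eta^x_{z,w}(O,t)&=\frac{\1(W=w)}{f_{X,W}(x,w)}\bigg[F(t)\{\1(Z=z)-p_{z,x,w}\}\\
&\qquad\qquad+\1(Z=z)\{1-F(t)\}\Big\{\frac{\delta\1(Y\le t)}{H(Y)}
-\int_0^{t\wedge Y}\frac{\lambda(s)}{H(s)}\,ds\Big\}\bigg],\\
\chi^x(O,u)&=-\Gamma^x(u)^{-1}
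\Big(\sum_l\eta^x_{z_l,w_k}\big(O,\varphi^x_l(u)\big)\Big)_{k=1}^L,
\end{align*}
with $\eta^x_{z,w}=0$ for cells of probability zero. Put
\[
a_v(u)=\{v-e(\varphi(v,u))\}P(\tilde U\ge u),\qquad
\mu_v(du)=r(v)\lambda_0(\varphi(v,u))\,da_v(u),
\]
where $da_v$ is the vector measure on $[0,\bar U]$ that gives mass $-a_v(u)$ to
$[u,\bar U]$. It exists for almost every $v$ by Lemma \ref{l:tv}. Finally, let
\begin{equation}\label{psi}
g(z_l,x;O)=\int\chi^x_l(O,u)\,\mu_{(z_l,x)}(du),\qquad
\psi(O)=\sum_zf_{Z,X}(z,X)\,g(z,X;O).
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:model}--\ref{a:reg}, $\Sigma$ is positive definite,
$\psi(O)$ has mean zero and a finite covariance matrix $\Omega$, and
\[
\sqrt n(\hat\beta-\beta_0)\ \xrightarrow{d}\
N\big(0,\ \Sigma^{-1}+\Sigma^{-1}\Omega\Sigma^{-1}\big).
\]
\end{theorem}

\subsection{Comparison with the original statement}\label{sec:compare}
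We read two conditions of TBV in their evident intended sense, since no model
satisfies them otherwise. The hazard $\lambda_0$ is continuous on $[0,\bar t)$
rather than on the whole half-line, and $\Gamma$ is the Jacobian without a minus sign.

Besides the boundary adjustment, Theorem \ref{thm:main} adds two groups of conditions.
\begin{enumerate}
\item The proof of TBV takes the smoothing bias to be $O(h^\nu+\epsilon^\pi)$ and
then $o(n^{-1/2})$; see their Theorem 5.1(ix) and Lemma E.5. To make this true, we
ask that $f_{Z,X,W}$ be smooth, that the smoothness of $F$ and $G$ match the kernel
orders when these exceed four, and that $\pi\kappa>1/2$. Their bandwidth conditions imply
\begin{equation}\label{tbvband}
\nu\gamma>1/2,\qquad \gamma<\kappa<(1-\gamma)/5 .
\end{equation}
So Assumption \ref{a:reg}(iii) covers their entire range whenever $\pi\ge\nu$,
as is the case for the kernel they propose.
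\item We take the support of $X$ to be an interval. We take $\bar T$ to be a strict
upper bound, with subjects still at risk slightly beyond it; TBV likewise use
first-order conditions and divide by the probability of being at risk. We put the rank
condition on the covariance of $V$. It is equivalent to theirs, on $E[VV^\top]$,
when one treatment level is coded as zero.
\end{enumerate}
In other respects the theorem is more general. It allows second-order kernels,
smaller bandwidths, conditional densities that vanish, and the choice
$U_g^c\equiv\bar U$ made in the simulations of TBV.

Now let $\check\beta$ be the estimator of TBV, with no boundary adjustment.

\begin{theorem}\label{thm:orig}\leavevmode
\begin{itemize}
\item[(i)] Let Assumptions \ref{a:model}--\ref{a:reg} hold with $K$ nonnegative and
symmetric, $\gamma>1/3$ and $\kappa>1/4$, and let $U_g^c$ be bounded away from zero. Then
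$\sqrt n(\check\beta-\beta_0)$ has the limit given in Theorem \ref{thm:main}.
\item[(ii)] Let $K(y)=\tilde K(y)=\frac{693}{1024}(1-y^2)^4(3-13y^2)$ on $[-1,1]$,
the fourth-order kernel proposed by TBV. There is a model that satisfies their
hypotheses and ours such that, for all bandwidths they allow,
$\sqrt n\|\check\beta-\beta_0\|\to\infty$ in probability.
\end{itemize}
\end{theorem}
For example, $(\gamma,\kappa)$ can be $(0.35,0.27)$ in (i) and $(0.15,0.16)$ in (ii).

\appendix
\section*{Appendix}

\section{Notation and preliminaries}
The symbols $\lesssim$ and $O(\cdot)$ involve nonrandom constants that do not
depend on $n,x,t,u$ or $i$. For random quantities, they hold on an event whose
probability tends to one. We write $\Lip(g)$ for the Lipschitz constant and
$\osc(g)=\sup_{|t-s|\le\epsilon}|g(t)-g(s)|$. In Step 1, time ranges over $[0,T^*]$
before $\Sm$ is applied and over $[0,\bar T]$ afterwards. Put
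\[
\rho=\{\log n/(nh)\}^{1/2},\qquad \sigma=\rho\epsilon^{-1/2}+h+\epsilon^{\pi-1}.
\]
These will bound the first-step error and its slope. Assumption \ref{a:reg}(iii) gives
\begin{equation}\label{rates}
n^{-1/2}\le\rho\le\sigma\to0,\qquad \rho\sigma+h^\nu+\epsilon^\pi=o(n^{-1/2}).
\end{equation}

\paragraph{The smoothers.} The function $K_h(x,\cdot)$ vanishes at distance more than
$O(h)$ from $x$ and has Lipschitz constant $O(h^{-2})$. Integration against it over
$[0,1]$ reproduces polynomials of degree less than $\nu$. For $g(0)=0$ and
$F=F(\cdot|z,x,w)$, we have $\Sm g(0)=0$ and
\begin{equation}\label{S}
\|\Sm g\|_\infty\lesssim\|g\|_\infty,\qquad
\Lip(\Sm g)\lesssim\frac{\osc(g)}\epsilon,\qquad
\|\Sm F-F\|_\infty+\epsilon\Lip(\Sm F-F)\lesssim\epsilon^\pi .
\end{equation}
The second bound follows from $\int\tilde K'=0$ on $[\epsilon,\bar T]$, and from
$|\Sm g(k\epsilon)|\lesssim\osc(g)$ for $k<\pi$ on $[0,\epsilon]$. The third is
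Taylor's formula.

\paragraph{The quantile function.} By compactness, $\Gamma^x(u)^{-1}$ is bounded for $u$
up to slightly beyond $\bar U$. On this range, the inverse function theorem and the
definition of $\varphi$ give
\[
\partial_u\varphi^x=\Gamma^x(u)^{-1}1_L,\qquad
r(v)\lambda_0(\varphi(v,u))\,\partial_u\varphi(v,u)=1/(1-u).
\]
So $\partial_u\varphi$ is bounded, bounded away from zero and Lipschitz in $u$.
Also, $\lambda_0$ is positive and Lipschitz from $0$ to slightly beyond
$\max_v\varphi(v,\bar U)$.

\paragraph{A deviation inequality.} Beyond textbook facts, we use one external
result, the relative deviation inequality of Vapnik and Chervonenkis; see
\citet[Theorem 5.1]{bbl}, and \citet{cgm} for a full proof. If $P_n$ is the empirical
measure, then uniformly over a class of sets $B$ of finite VC dimension,
\begin{equation}\label{vc}
|P_n(B)-P(B)|\lesssim\{P(B)\log n/n\}^{1/2}+\log n/n .
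\end{equation}
We apply it only to rectangles.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Lemmas}

\begin{lemma}\label{l:F}
Let $D=D^x_{z,w}=\hat F(\cdot,z|x,w)-F(\cdot,z|x,w)$.
\begin{itemize}
\item[(i)] $D(0)=0$, $\|D\|_\infty\lesssim\rho$ and $\Lip(D)\lesssim\sigma$.
\item[(ii)] Let $\ell^x_{z,w}=n^{-1}\sum_jK_h(x,X_j)\,\Sm\eta^x_{z,w}(O_j,\cdot)$. Then
\[
\frac1n\sum_i\big\|D^{X_i}_{z,w}-\ell^{X_i}_{z,w}\big\|_\infty^2=o_p(1/n),\qquad
\int_0^1\big\|E\ell^x_{z,w}\big\|_\infty^2\,dx=o(1/n).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Only cells of positive probability matter. We drop $(z,x,w)$ from the notation. The
targets of $\hat R$ and $\hat N$ are $R=f_{Z,X,W}H$, which is bounded away from zero, and
\[
N(t)=\int_0^tR\lambda\,ds=f_{Z,X,W}\int_0^t(1-G)\,dF .
\]
Let $b(x)=\max_{z,w}(\|E\hat R-R\|_\infty+\|E\hat N-N\|_\infty)$. Taylor expansion in
$x$ gives $b\lesssim h^\nu$. (For $N$, integrate by parts in the term that contains
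the Taylor remainder of $dF$.) We use only the consequences
\begin{equation}\label{bias}
\sup_xb(x)\lesssim\rho,\qquad \int_0^1b(x)^2\,dx=o(1/n).
\end{equation}

(i) For intervals $B_1,B_2$, the set $\{X\in B_1,Y\in B_2,\delta=d,Z=z,W=w\}$ has
probability $O(|B_1|)$. This improves to $O(|B_1||B_2|)$ if $d=1$ and
$B_2\subset[0,T^*]$. As the integral of its derivative, $K_h(x,\cdot)$ is a signed
mixture of indicators of intervals of length $O(h)$, with total absolute mass
$O(1/h)$. Hence \eqref{vc} gives
\begin{equation}\label{fluct}
\sum_j|\omega_j|\lesssim1,\quad
\|\hat R-E\hat R\|_\infty+\|\hat N-E\hat N\|_\infty\lesssim\rho,\quad
\osc(\hat N-E\hat N)\lesssim\rho\sqrt\epsilon .
\end{equation}
Moreover $\Lip(E\hat N-N)\lesssim h$, because $R\lambda$ is Lipschitz in $x$. So the process
\[
\hat M=\hat N-\int_0^\cdot\hat R\lambda\,ds=(\hat N-N)-\int_0^\cdot(\hat R-R)\lambda\,ds
\]
satisfies $\|\hat M\|_\infty\lesssim\rho$ and $\osc(\hat M)\lesssim\epsilon\sigma$. The
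product rule applied to $(1-\tilde F)/(1-F)$ gives the Duhamel identity
\begin{equation}\label{duhamel}
\tilde F-F=(1-F)\int_0^\cdot J\,d\hat M,\qquad
J(s)=\frac{1-\tilde F(s-)}{\{1-F(s)\}\hat R(s)} .
\end{equation}
Since $\hat R$ is bounded away from zero and $\sum|\omega_j|\lesssim1$, the jumps
$d\hat N/\hat R$ have bounded absolute sum. Thus $\tilde F$, and then $J$, have supremum
and total variation $O(1)$, even with negative weights. Integrating by parts over
$[0,t]$ and over intervals of length at most $\epsilon$, we get
\begin{equation}\label{beran}
\|\tilde F-F\|_\infty\lesssim\rho,\qquad \osc(\tilde F-F)\lesssim\epsilon\sigma .
\end{equation}
As $\hat p=p+O(\rho)$, part (i) follows from \eqref{S} and
\begin{equation}\label{D}
D=\hat p\,\Sm(\tilde F-F)+(\hat p-p)\,\Sm F+p\,(\Sm F-F).
\end{equation}

(ii) By the definition of $\eta$,
\[
\ell=\Sm\Big[p(1-F)\int_0^\cdot\frac{d\hat M}R
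+F\,\frac{\hat R_{z,w}(0)-p\sum_{z'}\hat R_{z',w}(0)}{f_{X,W}(x,w)}\Big].
\]
Integration by parts shows that $\|E\ell\|_\infty\lesssim b(x)$, which gives the second
claim. The last fraction equals $\hat p-p+O(\rho^2)$. So \eqref{duhamel} and \eqref{D} yield
\[
\|D-\ell\|_\infty\lesssim\rho^2+\epsilon^\pi+\Big\|\int_0^\cdot J^*\,d\hat M\Big\|_\infty,
\qquad J^*=(J-1/R)\,\1(|J-1/R|\le c\rho).
\]
Here $c$ is a constant so large that, with probability tending to one, the truncation
has no effect for any $x$.

Condition on $\mathcal G=\{(Z_j,X_j,W_j):j\le n\}$. The processes
\[
M_j(t)=\delta_j\1(Y_j\le t)-\int_0^{t\wedge Y_j}\lambda(s|Z_j,X_j,W_j)\,ds
\]
are independent martingales with bounded intensities, and $J^*$ is predictable. Since
$\lambda$ is Lipschitz in $x$, the process $\hat M-\sum_j\omega_jM_j$ has Lipschitz
constant $O(h)$ and contributes $O(\rho h)$ to the integral. For the rest, Doob's
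inequality gives
\[
E\Big[\Big\|\sum_j\omega_j\int_0^\cdot J^*dM_j\Big\|_\infty^2\,\Big|\,\mathcal G\Big]
\lesssim\rho^2\sum_j\omega_j^2\lesssim\frac{\rho^2}{nh}\le\rho^4 .
\]
This applies at $x=X_1,\dots,X_n$, which are fixed given $\mathcal G$. Averaging over these
points and using Markov's inequality and \eqref{rates} proves the first claim.
\end{proof}

\begin{lemma}\label{l:phi}
With probability tending to one, for all $x$ and $u\le\bar U$, we have
$\hat A^x(\hat\varphi^x(u))=u1_L$, $\hat\varphi^x(0)=0$, and
\begin{gather}
\|\hat\varphi^x-\varphi^x\|_\infty\lesssim\rho,\qquad
\Lip(\hat\varphi^x-\varphi^x)\lesssim\sigma,\label{phirate}\\
\hat\varphi^x(u)-\varphi^x(u)=-\Gamma^x(u)^{-1}(\hat A^x-A^x)(\varphi^x(u))
+O(\rho\sigma),\label{philin}\\
\|\theta-\hat\varphi^x(u)\|\lesssim\|\hat A^x(\theta)-u1_L\|
\quad\text{for }\theta\in[0,\bar T]^L.\label{stable}
\end{gather}
\end{lemma}

\begin{proof}
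We drop $x$. Extend each $F(\cdot,z|x,w)$ to negative times by its tangent at $0$, and
each $D$ by zero. For $\theta,\theta'$ in a ball of small fixed radius around
$\varphi(u)$, Lemma \ref{l:F}(i) gives
\begin{equation}\label{contract}
\|\hat A(\theta)-\hat A(\theta')-\Gamma(u)(\theta-\theta')\|\lesssim
\{\sigma+\|\theta-\varphi(u)\|+\|\theta'-\varphi(u)\|\}\,\|\theta-\theta'\| .
\end{equation}
So $\theta\mapsto\theta-\Gamma(u)^{-1}\{\hat A(\theta)-u1_L\}$ has Lipschitz constant at most
$1/2$ on the ball. It moves the center by $O(\rho\wedge\sigma u)$, since $D(0)=0$ and
$\|\varphi(u)\|\lesssim u$. It therefore has a unique fixed point in the ball, at distance
$O(\rho\wedge\sigma u)$ from $\varphi(u)$. This point lies in $[0,\bar T]^L$, because
$u\lesssim\varphi_l(u)\le\max_v\varphi(v,\bar U)<\bar T$.

On the part of $[0,\bar T]^L$ outside the ball, $\|A-u1_L\|$ is uniformly bounded away from
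zero by Assumption \ref{a:id} and compactness, and hence so is $\|\hat A-u1_L\|$. The fixed
point is thus the only root and equals $\hat\varphi(u)$. These bounds inside and outside the
ball also give \eqref{stable}.

Taking $(\theta,\theta')=(\hat\varphi(u),\varphi(u))$ in \eqref{contract} gives
\eqref{philin}. Taking $(\hat\varphi(u'),\hat\varphi(u))$ with $|u'-u|\le\rho$ gives
$\hat\varphi(u')-\hat\varphi(u)=(u'-u)\{\Gamma(u)^{-1}1_L+O(\sigma)\}$. The same expansion
holds for $\varphi$, which proves the Lipschitz bound.
\end{proof}

The next lemma accounts for the fact that the risk set of the proxies may vanish at
the right end of their support.

\begin{lemma}\label{l:tv}
The total variations of $a_V$ and $\mu_V$ are square integrable.
\end{lemma}

\begin{proof}
Let $t<t'$ with $s_0(t')>0$. Then $e(t)$ is a convex combination of $e(t')$, with weight
$s_0(t')/s_0(t)$, and of a point in the convex hull of the support of $V$. Hence
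\[
\|e(t)-e(t')\|\lesssim1-s_0(t')/s_0(t)\le\log\{s_0(t)/s_0(t')\}.
\]
The variation of $e$ on $[0,Y_g]$ is thus at most a constant times
$\xi=\log\{s_0(0)/s_0(Y_g)\}$. Since $P(Y_g\ge t)\lesssim s_0(t)$, we have
$P\{s_0(Y_g)\le y\}\lesssim y$, and so $E\xi^2<\infty$. Now
$a_v(u)=E[\{v-e(\varphi(v,u))\}\1(u\le\tilde U)]$, so the variation of $a_V$ is
$O(1+E[\xi|V])$. The same bound holds for $\mu_V$.
\end{proof}

We come to the main step. Write $r_i=r(V_i)$, $\varphi_i=\varphi(V_i,\cdot)$ and
$\hat\varphi_i=\hat\varphi(V_i,\cdot)$.

\begin{lemma}\label{l:score}
We have $\partial_\beta S_n(\beta_0)\to-\Sigma$ in probability, and
\[
S_n(\beta_0)=\frac1n\sum_i\zeta_i+\frac1n\sum_i\int(\hat\varphi_i-\varphi_i)\,d\mu_{V_i}
+o_p(n^{-1/2}),
\]
where the conditional law of $n^{-1/2}\sum_i\zeta_i$ given the data converges in
probability to $N(0,\Sigma)$.
\end{lemma}

\begin{proof}
Condition on the data, in the event of Lemma \ref{l:phi}. Each $\hat\varphi_i$ is then a
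fixed increasing bi-Lipschitz function that vanishes at $0$. So the pairs
$(\hat Y_i,\Delta_i)$ are independent, and each is an independently censored duration with
cumulative hazard $-\log(1-\hat\varphi_i^{-1})$. Write this as $r_i\Lambda_0+d_i$ on
$[0,\hat\varphi_i(\bar U)]$, and keep $d_i$ constant afterwards. Then
\[
d_i(\hat\varphi_i(u))=r_i\{\Lambda_0(\varphi_i(u))-\Lambda_0(\hat\varphi_i(u))\},
\]
and \eqref{phirate} gives
\begin{equation}\label{d}
d_i(0)=0,\qquad\Lip(d_i)\lesssim\sigma,\qquad
d_i(\varphi_i)=-r_i\lambda_0(\varphi_i)(\hat\varphi_i-\varphi_i)+O(\rho\sigma).
\end{equation}
Let $\hat I_i(t)=\1(\hat Y_i\ge t)$, $\hat s_k=n^{-1}\sum_iV_i^{\otimes k}r_i\hat I_i$ and
$\hat e=\hat s_1/\hat s_0$. Given the data, the processes
\[
\mathcal M_i(t)=\Delta_i\1(\hat Y_i\le t)-\int_0^t\hat I_i\,(r_i\lambda_0+d_i')\,ds
\]
are independent martingales, and $\hat e$ is bounded and predictable. Since
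$\sum_i(V_i-\hat e)r_i\hat I_i=0$, we have the exact decomposition
\begin{equation}\label{split}
S_n(\beta_0)=\frac1n\sum_i\int(V_i-\hat e)\,d\mathcal M_i
+\frac1n\sum_i\int(V_i-\hat e)\,\hat I_i\,d_i'\,dt .
\end{equation}

Let $I_i(t)=\1(\varphi_i(\tilde U_i)\ge t)$. Then $\int|\hat I_i-I_i|\,dt\lesssim\rho$, and the
$V_i^{\otimes k}r_iI_i(t)$ are bounded iid variables with mean $s_k(t)$. Together with
$\hat s_0(\hat e-e)=(\hat s_1-s_1)-e(\hat s_0-s_0)$, this gives
\begin{equation}\label{L1}
\int\|\hat s_k-s_k\|\,dt=O_p(\rho),\qquad \int\hat s_0\,\|\hat e-e\|\,dt=O_p(\rho).
\end{equation}

\emph{The martingale.} Replace $\hat e$ by $e$ in the first term of \eqref{split}. The
conditional second moment of the error is $O(1/n)$ times the conditional mean of the bounded
variable $\int\hat s_0\|\hat e-e\|\,dt$. So the error is $o_p(n^{-1/2})$. Given the data, the
variables $\zeta_i=\int(V_i-e)\,d\mathcal M_i$ are independent, centered and uniformly
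bounded. Their average conditional covariance is
\[
\frac1n\sum_iE\Big[\int(V_i-e)^{\otimes2}I_i\,r_i\lambda_0\,dt\,\Big|\,V_i\Big]+O(\sigma)
=\Sigma+o_p(1).
\]
Lindeberg's theorem gives the stated conditional limit.

\emph{The drift.} In the second term of \eqref{split}, replace $\hat e$ by $e$ and then
$\hat I_i$ by $I_i$. By \eqref{d} and \eqref{L1}, this costs $O_p(\rho\sigma)$. Next replace
$I_i$ by $E[I_i|V_i]$. Given the data, the error is an average of independent centered terms of
size $O(\sigma)$, so it is $O_p(\sigma n^{-1/2})$. After the substitution $t=\varphi_i(u)$, the
$i$th summand is
\[
\int_0^{\bar U}a_{V_i}(u)\,(d_i\circ\varphi_i)'(u)\,du=-\int d_i(\varphi_i(u))\,da_{V_i}(u).
\]
By \eqref{d} and Lemma \ref{l:tv}, the average of these terms is
$n^{-1}\sum_i\int(\hat\varphi_i-\varphi_i)\,d\mu_{V_i}+O_p(\rho\sigma)$. All the errors are
$o_p(n^{-1/2})$ by \eqref{rates}.

\emph{The derivative.} We have
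$-\partial_\beta S_n(\beta_0)=n^{-1}\sum_i\Delta_i(\hat s_2/\hat s_0-\hat e\hat e^\top)(\hat Y_i)$.
The function evaluated at $\hat Y_i$ is bounded and predictable. Splitting as in
\eqref{split}, we obtain
$\int(\hat s_2-\hat s_0\hat e\hat e^\top)\lambda_0\,dt+O_p(n^{-1/2}+\sigma)$, which tends to
$\Sigma$ by \eqref{L1}.
\end{proof}

\begin{lemma}\label{l:proj}
The variable $\psi(O)$ is centered and square integrable, and
\[
\frac1n\sum_i\int(\hat\varphi_i-\varphi_i)\,d\mu_{V_i}=\frac1n\sum_i\psi(O_i)+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Define $g_n$ like $g$ in \eqref{psi}, with $\Sm\eta$ in place of $\eta$. Both are
$O(\|\mu_v\|)$, where $\|\mu_v\|$ is the total variation. By \eqref{philin}, Lemmas
\ref{l:F}(ii) and \ref{l:tv}, and the Cauchy--Schwarz inequality, the left side equals
\[
\frac1{n^2}\sum_{i,j}k_{ij}+o_p(n^{-1/2}),\qquad k_{ij}=K_h(X_i,X_j)\,g_n(V_i;O_j).
\]
The same results show that $E\|E[k_{12}|O_1]\|=o(n^{-1/2})$. Also, $E\|k_{11}\|$ and
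$E\|k_{12}\|^2$ are $O(1/h)$. Put $\psi_n(O_2)=E[k_{12}|O_2]$. For $i\ne j$, the variables
$k_{ij}-E[k_{ij}|O_i]-\psi_n(O_j)+Ek_{12}$ are centered, and uncorrelated across different
sets $\{i,j\}$. These variables and the diagonal therefore contribute
$O_p(1/(nh))=o_p(n^{-1/2})$. Hence
\[
\frac1{n^2}\sum_{i,j}k_{ij}=\frac{n-1}{n^2}\sum_j\{\psi_n(O_j)-E\psi_n\}+o_p(n^{-1/2}),
\qquad E\psi_n\to0 .
\]
It remains to show that $\psi_n\to\psi$ in $L^2$.

Let $\bar g_n(x;O)=\sum_zf_{Z,X}(z,x)g_n(z,x;O)$, and define $\bar g$ likewise. Then
\[
\psi_n(O)=\int_0^1K_h(x,X)\,\bar g_n(x;O)\,dx,\qquad\psi(O)=\bar g(X;O).
\]
For fixed $x$, both $\bar g_n$ and $\bar g$ depend on $O$ only through
$O'=(Y\wedge T^*,\delta,Z,W)$. The law of $(X,O')$ has a bounded density with respect to
$dx\otimes Q$ for a finite measure $Q$. We can take $Q$ to be Lebesgue measure in the time
coordinate, plus atoms at $T^*$ and, for $\delta=0$, at $0$.

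On $[0,\bar T]$, the function $\eta(O,\cdot)$ is continuous except at an uncensored $Y$, and
$\Sm\eta\to\eta$ boundedly at all other points. Each $\mu_v$ has at most countably many atoms.
So $\bar g_n\to\bar g$ almost everywhere, and in $L^2(dx\otimes Q)$ by Lemma \ref{l:tv} and
dominated convergence.

Finally, the operators $\phi\mapsto\int_0^1K_h(x,\cdot)\phi(x)\,dx$ are uniformly bounded on
$L^2[0,1]$, since $|K_h(x,x')|\lesssim h^{-1}\1(|x-x'|\le ch)$. They converge to the identity
on continuous functions with compact support in $(0,1)$. They therefore converge strongly to the
identity on $L^2[0,1]$ and on $L^2(dx\otimes Q)$. Hence $\psi_n\to\psi$ in $L^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:end}
The matrix $s_2-s_0ee^\top$ equals $E[(V-e(t))^{\otimes2}r(V)\1(Y_g\ge t)]$. For small $t$,
$P(Y_g\ge t|V)$ is bounded away from zero, so $\Sigma$ is positive definite by Assumption
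\ref{a:id}. Lemmas \ref{l:score} and \ref{l:proj} give
\[
\sqrt nS_n(\beta_0)=n^{-1/2}\sum_i\zeta_i+n^{-1/2}\sum_i\psi(O_i)+o_p(1).
\]
The second sum is a function of the data. Conditioning on the data in the characteristic
function, we find that $\sqrt nS_n(\beta_0)\xrightarrow{d}N(0,\Sigma+\Omega)$.

The second derivatives of $S_n$ are bounded by a constant, because $V$ is bounded. With
probability tending to one, $\beta\mapsto\beta+\Sigma^{-1}S_n(\beta)$ is therefore a contraction
of a small fixed ball around $\beta_0$. So $S_n$ has exactly one root in this ball, and by Taylor's
formula it equals $\beta_0+\Sigma^{-1}S_n(\beta_0)+o_p(n^{-1/2})$. As $S_n$ is the gradient of a
concave function, its roots form a convex set, and there is no other root. Hence this root is
$\hat\beta$, and the theorem follows.\qed

\section{Proof of Theorem \ref{thm:orig}}
The estimator of TBV does not change if its weights at $x$ are divided by a common factor. In this
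section we therefore take
\[
K_h(x,x')=K\Big(\frac{x-x'}h\Big)\Big/\int_0^1K\Big(\frac{x-y}h\Big)dy .
\]
The denominator is at least $h/2$ in both parts of the theorem; for (ii), see the
function $k_0$ below. Hats and $S_n$ now refer to the procedure that uses this $K_h$ with the
adjusted smoother $\Sm$. Checks refer to the procedure of TBV.

This kernel has all the properties used in Appendix \ref{app:main}, except that near the
boundary it reproduces only constants. Hence $b\lesssim h$ on $E_h=[0,h]\cup[1-h,1]$, and
$b\lesssim h^\nu$ elsewhere. So Lemma \ref{l:F}(i), \eqref{beran}, Lemma \ref{l:phi} and
\eqref{L1} hold with $\rho+h$ in place of $\rho$. The bounds \eqref{fluct}, the identity
\eqref{split} and the limit of $\partial_\beta S_n(\beta_0)$ are unchanged.

\subsection{A lemma}
\begin{lemma}\label{l:time}
If $U_g^c$ is bounded away from zero, then $\check S_n-S_n$ and its derivative are
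$O_p(\epsilon^2)$ at $\beta_0$.
\end{lemma}

\begin{proof}
By \eqref{beran}, $\tilde F=O(\epsilon)$ on $[0,\pi\epsilon]$. So $\check A-\hat A=O(\epsilon)$, and
this difference vanishes on $[\epsilon,\bar T]^L$. Since $\check\varphi$ is a minimizer and
$\hat\varphi$ is a root, \eqref{stable} gives
\[
\|\check\varphi-\hat\varphi\|\lesssim\|\hat A(\check\varphi)-u1_L\|
\le\|(\hat A-\check A)(\check\varphi)\|+\|(\check A-\hat A)(\hat\varphi)\|\lesssim\epsilon .
\]
If $u$ exceeds a large multiple of $\epsilon$, both points lie in $[\epsilon,\bar T]^L$, and the
same inequality shows that they are equal.

Thus, for some constant $c$, a proxy time can differ between the two procedures only if both of its
versions are at most $c\epsilon$. The subjects with $\hat Y_i\le c\epsilon$ form a fraction
$O_p(\epsilon)$ of the sample, and only their terms in the score can change. Their risk sets contain
all the remaining subjects under both procedures. So each such term, and its derivative, changes
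by $O_p(\epsilon)$, uniformly in $i$.
\end{proof}

\subsection{Proof of part (i)}
Since $nh^3\to0$, we have $h\lesssim\rho$ and $\int b^2\lesssim h^3=o(1/n)$. So \eqref{bias} holds,
and all of Appendix \ref{app:main} applies to $S_n$. As $\epsilon^2=o(n^{-1/2})$, Lemma
\ref{l:time} lets us apply the argument of Section \ref{app:end} to $\check S_n$.\qed

\subsection{Proof of part (ii)}
Let $Z=W$ be Bernoulli$(1/2)$, let $X$ be uniform, and let $W,X,U$ be independent. Take
$\beta_0=(0,1)^\top$, $\lambda_0(t)=\max\{1,1/(3-t)\}$ on $[0,3)$, and $C\equiv3$. Let
$\bar U=1/2$, $\bar T=1$, $T^*=2$, and let $U^c_g$ be uniform on $[1/4,1/2]$. In both nonempty
cells, the conditional distribution function on $[0,2]$ is $F(t|x)=1-\exp\{-t\exp(x)\}$, and $\Gamma$
is diagonal and positive. So the hypotheses of TBV and ours hold, with $\nu=\pi=4$. By
\eqref{tbvband}, $\gamma<\kappa$ and $5\gamma+\kappa<1$, whence
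\begin{equation}\label{small}
n^{-1/2}+\rho\epsilon^{-1/2}+\epsilon^2=o(h^2).
\end{equation}

\emph{The hazards of the proxies.} Here $\hat p=1$, and the product in Step 1 telescopes to
$\tilde F=\hat N/\hat R(0)$. Let $F_h(t|x)=\int_0^1K_h(x,x')F(t|x')\,dx'$. By \eqref{fluct} and
\eqref{S}, the function $\hat F-F_h$ vanishes at $0$ and has Lipschitz constant
$O(\rho\epsilon^{-1/2}+\epsilon^3)=o(h^2)$. Put $m(x)=\int_0^1K_h(x,x')(x'-x)\,dx'$, which is
$O(h)$ and vanishes outside $E_h$. Taylor's formula gives
\[
F_h(t|x)=F(t|x+m(x))+O(h^2)\1(x\in E_h)+O(h^4),
\]
and likewise for the derivative in $t$. The proxies are drawn from $\hat F$, so on the range of
$\hat\varphi_i$,
\[
d_i'=r_im(X_i)+O(h^2)\1(X_i\in E_h)+o(h^2).
\]

\emph{The score.} Insert this in \eqref{split}. The martingale term is $O_p(n^{-1/2})$, and
$n^{-1}\sum_i|m(X_i)|=O_p(h^2)$. We have $Y_g\le\log2$ and $s_0>0$ on $[0,\log2)$, so \eqref{L1}
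implies $\int_0^{\log2}\|\hat e-e\|\,dt=o_p(1)$. Replacing $\hat I_i$ by $I_i$ and then $\hat e$
by $e$, we get
\[
S_n(\beta_0)=\frac1n\sum_im(X_i)\,r_i\int(V_i-e)I_i\,dt+o_p(h^2).
\]
This is an average of bounded iid terms. Its second coordinate is
$\int_0^1m(x)q(x)\,dx+o_p(h^2)$, where
\[
q(x)=\exp(x)\int\{x-e_2(t)\}\,P(Y_g\ge t|X=x)\,dt .
\]
The function $q$ is continuous, and $q(0)<0<q(1)$ because $0<e_2<1$ on $[0,\log2)$. Let
$k_j(s)=\int_{-s}^1y^jK(y)\,dy$ for $j=0,1$. For $s\in[0,1]$ we have
$m(sh)=-m(1-sh)=hk_1(s)/k_0(s)$. Hence
\begin{equation}\label{shift}
\int_0^1m(x)q(x)\,dx=h^2\{q(0)-q(1)\}\int_0^1\frac{k_1(s)}{k_0(s)}\,ds+o(h^2).
\end{equation}

\emph{The last integral is positive.} The even kernel $K$ is positive on $[0,y_0)$ and negative on
$(y_0,1)$, where $y_0=\sqrt{3/13}$. So $k_1(s)=\int_s^1yK(y)\,dy$ decreases until $y_0$ and then
increases to $0$. Also $\int_0^1k_1=\int_0^1y^2K(y)\,dy=0$. Hence $k_1$ is positive before some
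$s^*\in(0,y_0)$ and negative on $(s^*,1)$. The function $k_0$ increases from $1/2$ until $y_0$ and then
decreases to $1$. Moreover $k_0(s^*)<1$, since $k_1(s^*)=0$ gives
\[
y_0\{1-k_0(s^*)\}=\int_{s^*}^1(y_0-y)K(y)\,dy>0 .
\]
So $k_0(s^*)-k_0$ has the sign of $k_1$ on $(0,1)$, and
\[
\int_0^1\frac{k_1}{k_0}=\int_0^1k_1\Big\{\frac1{k_0}-\frac1{k_0(s^*)}\Big\}>0 .
\]

\emph{Conclusion.} By \eqref{small}, \eqref{shift} and Lemma \ref{l:time}, we have
$h^2\lesssim\|\check S_n(\beta_0)\|$. With probability tending to one, the derivative of $\check S_n$
is bounded and invertible on a small fixed open ball around $\beta_0$. If $\check\beta$ lies in this
ball, it is a root, being an interior minimizer of $\|\check S_n\|$. Then
$h^2\lesssim\|\check\beta-\beta_0\|$, and this bound is trivial if $\check\beta$ lies outside the ball. Since
$\sqrt nh^2\to\infty$, the proof is complete.\qed

\end{document}
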